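# A Sharp Threshold in the Broyden Class for Global Convergence of Han's Method on Strongly Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's global convergence theorem for sequential quadratic programming assumes uniform bounds on the Hessian approximations. We determine which updates of the convex Broyden class make this assumption unnecessary. The subproblem is taken in $\ell_1$-penalty form, which agrees with Han's whenever his multipliers do not exceed the penalty parameter. Consider convex $C^2$ programs with a strongly convex objective, a Kuhn–Tucker point, and Lagrangian Hessians of condition number at most $\kappa$. For large penalty parameters, the method with Broyden parameter $\varphi\in[0,1]$ converges globally on all of them if and only if $\varphi\le 4\kappa/(1+\kappa)^2$. Above this threshold, there is a program with quadratic data in three variables on which the iterates converge to a nonstationary point. This happens with exact line searches and bounded multipliers, from an open set of starting points and matrices. Thus, BFGS is the only member of the class that works for every $\kappa$, and DFP can fail for every $\kappa>1$.

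**Key Words.** Convex programming, sequential quadratic programming, Broyden class, exact penalty function, global convergence, jamming.

## 1. Introduction

We study the problem

$$\min f(x),\qquad \text{s.t. } g(x)\le 0, \tag{1}$$

where $f:R^n\to R$ is strongly convex and the components of $g:R^n\to R^m$ are convex. Han (Ref. 1) proposed to solve, at the current point $x$, the quadratic program $Q(x,H)$,

$$\min_p\ \nabla f(x)^Tp+\tfrac12p^THp,\qquad \text{s.t. } g(x)+\nabla g(x)^Tp\le0,$$

and to search along its solution for a minimum of

$$\theta_r(x)=f(x)+r\sum_{i=1}^m g_i(x)_+ .$$

The matrix $H$ approximates the Hessian of $L(x,u)=f(x)+u^Tg(x)$. The approximation that Han had in mind was the DFP update, for which he had proved local superlinear convergence (Ref. 2). His global theorems, however, assume that the matrices are uniformly bounded and uniformly positive definite. They leave open whether the method converges when a quasi-Newton update actually produces the matrices.

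Without constraints, the corresponding question has a classical answer for smooth strongly convex functions. With exact line searches, DFP converges (Powell, Ref. 3), and all members of the Broyden class generate the same points (Dixon, Ref. 4). With Wolfe searches, convergence holds for BFGS (Powell, Ref. 5) and for every member of the convex class other than DFP (Byrd, Nocedal, and Yuan, Ref. 6). Byrd and Nocedal (Ref. 7) treated BFGS with backtracking. None of these theorems restricts the condition number. Liu, Wang, Wen, Zhang, and Yuan (Ref. 8) recently showed that DFP can fail with inexact searches of Wolfe type.

With constraints, there are global results for BFGS in reduced Hessian methods (Ref. 9), in an interior-point method (Ref. 10), and under linear equality constraints (Ref. 11). We know of none that settles the question for the Broyden class in Han's method.

We show that the answer differs from the unconstrained one. Let $\varphi\in[0,1]$ be the Broyden parameter, with $\varphi=0$ for BFGS and $\varphi=1$ for DFP. We write the subproblem in penalty form and take $r$ large. Consider the $C^2$ problems (1) that have a Kuhn–Tucker point and whose Lagrangian Hessians have condition number at most $\kappa$. The method converges globally on all of them exactly when

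$$\varphi\le \frac{4\kappa}{(1+\kappa)^2}. \tag{2}$$

This holds for Han's stepsize rule, when the search interval contains $[0,1]$, and for Armijo backtracking.

The sufficiency of (2) is proved by the trace and determinant technique of Refs. 5–7, with an additional counting argument for the case of equality. The main work is the necessity. Han observed in Remark 2.3 of Ref. 1 that his direction avoids the jamming to which steepest descent is prone on nonsmooth functions (Ref. 12). We show that, once (2) is violated, the update itself can bring jamming back. Our example minimizes a strongly convex quadratic over the intersection of four ellipsoids in $R^3$.

Section 2 gives the algorithm, Section 3 proves convergence, and Section 4 constructs the example. Section 5 discusses the scope of the results. Norms without a subscript are Euclidean, $a_+=\max\{a,0\}$, and derivatives of $L$ are taken in $x$.

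## 2. Algorithm

For a symmetric positive definite $H$, let $Q_r(x,H)$ be Fletcher's penalty form of the subproblem (Ref. 13):

$$\min_p\ \nabla f(x)^Tp+\tfrac12p^THp+r\sum_{i=1}^m\big(g_i(x)+\nabla g_i(x)^Tp\big)_+ .$$

Its unique solution $p$ is characterized by the existence of $u\in[0,r]^m$ such that

$$\nabla L(x,u)+Hp=0,\qquad u_i\big(g_i(x)+\nabla g_i(x)^Tp\big)=r\big(g_i(x)+\nabla g_i(x)^Tp\big)_+ \quad\text{for all } i. \tag{3}$$

The decrease of $\theta_r$ predicted by linearization is

$$\Delta=\theta_r(x)-f(x)-\nabla f(x)^Tp-r\sum_{i=1}^m\big(g_i(x)+\nabla g_i(x)^Tp\big)_+ .$$

Since $L(\cdot,u)\le\theta_r$, it follows from (3) that

$$\Delta=\theta_r(x)-L(x,u)+p^THp\ \ge\ p^THp. \tag{4}$$

**Algorithm.** Choose $x^0$, a symmetric positive definite $H_0$, and $r>0$. For $k=0,1,\ldots$, perform the following steps.

*Step 1.* Compute the solution $p^k$ of $Q_r(x^k,H_k)$, a multiplier $u^k$, and the predicted decrease $\Delta_k$. Stop if $p^k=0$.

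*Step 2.* Put $x^{k+1}=x^k+\lambda_kp^k$, using one of the following rules throughout.

(H) Han's rule. Given $\delta\in(0,\infty]$ and a summable sequence $\epsilon_k\ge0$, take any $\lambda_k>0$ with $\lambda_k\le\delta$ and

$$\theta_r(x^{k+1})\le\min_{0\le\lambda\le\delta}\theta_r(x^k+\lambda p^k)+\epsilon_k .$$

(A) Armijo's rule. Given $\alpha\in(0,1)$, take the largest $\lambda_k\in\{1,\frac12,\frac14,\ldots\}$ with

$$\theta_r(x^{k+1})\le\theta_r(x^k)-\alpha\lambda_k\Delta_k .$$

Under this rule, we set $\epsilon_k=0$.

*Step 3.* With

$$s=x^{k+1}-x^k,\qquad y=\nabla L(x^{k+1},u^k)-\nabla L(x^k,u^k),\qquad P=I-\frac{sy^T}{y^Ts},$$

choose $\varphi_k\in[0,1]$ and put

$$H_{k+1}=\varphi_kP^TH_kP+(1-\varphi_k)\Big(H_k-\frac{H_kss^TH_k}{s^TH_ks}\Big)+\frac{yy^T}{y^Ts}. \tag{5}$$

**Remark 2.1.** A Kuhn–Tucker pair of $Q(x,H)$ with $\|u\|_\infty\le r$ satisfies (3). Hence, under the multiplier assumption (ii) of Theorem 3.2 in Ref. 1, the algorithm with rule (H) is Han's. Our convergence theorem covers his method under that assumption, and our example satisfies it.

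**Remark 2.2.** Strong convexity gives $y^Ts>0$, so (5) preserves positive definiteness. Expanding $P^TH_kP$ gives the equivalent form

$$H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{yy^T}{y^Ts}+\varphi_k\frac{(P^TH_ks)(P^TH_ks)^T}{s^TH_ks}. \tag{6}$$

## 3. Global Convergence

We call (1) a *strongly convex program* if the following conditions hold:

(i) $f$ and the $g_i$ are convex and twice continuously differentiable;

(ii) $\nabla^2f(x)\succeq\mu I$ for some $\mu>0$ and all $x$;

(iii) there is a Kuhn–Tucker pair $(x^*,u^*)$.

Let $\mathcal P(\kappa)$ be the class of such programs for which $\nabla^2L(x,u)$ has condition number at most $\kappa$ for all $x$ and all $u\ge0$.

In this section, (1) is a strongly convex program and $r\ge\|u^*\|_\infty$. Then

$$\theta_r(x)\ge L(x,u^*)\ge\theta_r(x^*)+\tfrac12\mu\|x-x^*\|^2. \tag{7}$$

The iterates lie in the compact convex set

$$\Omega=\Big\{x:\theta_r(x)\le\theta_r(x^0)+\sum_k\epsilon_k\Big\}.$$

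Let $M$ bound $\|\nabla^2f\|+r\sum_i\|\nabla^2g_i\|$ on $\Omega$.

If $p^k=0$, then (3) gives $\theta_r(x^k)=\min L(\cdot,u^k)\le\min\theta_r$, so $x^k=x^*$. Otherwise, define

$$\Gamma_k=\theta_r(x^k)-\theta_r(x^*),\qquad w_k=\frac{(p^k)^TH_kp^k}{\|p^k\|^2},\qquad b_k=\frac{\|H_kp^k\|^2}{(p^k)^TH_kp^k}.$$

Note that $0<w_k\le b_k\le\operatorname{tr}H_k$.

**Lemma 3.1.** There is $c_0>0$, depending only on $\delta$ or $\alpha$, such that

$$\Gamma_{k+1}\le(1-\pi_k)\Gamma_k+\epsilon_k,\qquad \pi_k=c_0\min\{1,w_k/M\}\min\{1,2\mu/b_k\}.$$

**Proof.** We drop the index $k$. By $\theta_r\ge L(\cdot,u)$, strong convexity, (3), and (4),

$$\Gamma\le\theta_r(x)-L(x,u)+\frac{\|Hp\|^2}{2\mu}\le\max\Big\{1,\frac b{2\mu}\Big\}\Delta. \tag{8}$$

The directional derivative of $\theta_r$ along $p$ is at most $-\Delta<0$. Hence there is $\lambda'>0$ with $\theta_r(x+\lambda'p)=\theta_r(x)$, and the corresponding segment lies in $\Omega$. For $0\le\lambda\le\min\{1,\lambda'\}$, Taylor's theorem and the convexity of the linearized penalty function give

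$$\theta_r(x+\lambda p)\le\theta_r(x)-\lambda\Delta+\tfrac12M\lambda^2\|p\|^2. \tag{9}$$

Let

$$\hat\lambda=\min\{1,\Delta/(M\|p\|^2)\}\ge\min\{1,w/M\}.$$

If $\lambda'<\hat\lambda$, then (9) contradicts the definition of $\lambda'$. Thus, (9) holds on $[0,\hat\lambda]$.

It follows that rule (H) decreases $\theta_r$ by at least $\frac12\min\{1,\delta\}\hat\lambda\Delta-\epsilon$. The test in rule (A) holds for all $\lambda\le(1-\alpha)\hat\lambda$, so that rule decreases $\theta_r$ by at least $\frac12\alpha(1-\alpha)\hat\lambda\Delta$. Now apply (8). □

For the pair $(s,y)$ of iteration $k$, put

$$\chi_k=\frac{(y^Ts)^2}{\|s\|^2\|y\|^2}.$$

**Theorem 3.1.** Let (1) be a strongly convex program, let $r\ge\|u^*\|_\infty$, and suppose that $\varphi_k\le\chi_k$ for all $k$. Then, from any $x^0$ and $H_0$ and with either stepsize rule, the algorithm stops at $x^*$ or $x^k\to x^*$. If, in addition, $\sup_k\varphi_k/\chi_k<1$ and all $\epsilon_k$ vanish, the convergence is R-linear.

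**Proof.** Suppose that the algorithm does not stop. We have $y=\hat Gs$, where $\hat G$ is the average of $\nabla^2L(\cdot,u^k)$ over the step. Since $\mu I\preceq\hat G\preceq MI$,

$$y^Ts\ge\mu\|s\|^2,\qquad \|y\|^2\le My^Ts.$$

A projector other than $0$ and $I$ has the same norm as its complement, so $\|P\|^2\le1/\chi_k$. Taking traces in (6), we obtain

$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k+M-(1-\varphi_k/\chi_k)b_k. \tag{10}$$

In particular, $\operatorname{tr}H_k\le C(k+1)$ for some $C\ge1$.

The last term in (6) is positive semidefinite. The determinant formula for BFGS therefore gives

$$\det H_{k+1}\ge\frac{y^Ts}{s^TH_ks}\det H_k\ge\frac{\mu}{w_k}\det H_k .$$

Since $\det H_k\le(\operatorname{tr}H_k)^n$, there is $C_1>0$ such that

$$\sum_{j<k}\log w_j\ge-C_1k,\qquad k\ge1. \tag{11}$$

Call $j$ good if $\log w_j\ge-2C_1$, and let $n_k$ be the number of good indices below $k$. Since $w_j\le Ck$ for $j<k$, (11) implies

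$$-C_1k\le n_k\log(Ck)-2C_1(k-n_k).$$

Thus, $n_k\ge C_1k/(2C_1+\log(Ck))$, and

$$\sum_{j\text{ good}}\frac1{j+1}=\sum_{k\ge1}\frac{n_k}{k(k+1)}=\infty .$$

For good $j$, the number $\pi_j$ is at least a fixed positive multiple of $1/(j+1)$. Hence $\sum\pi_j=\infty$. By Lemma 3.1, $\Gamma_k$ converges and $\sum\pi_k\Gamma_k<\infty$. Therefore, $\Gamma_k\to0$, and (7) gives $x^k\to x^*$.

Under the additional assumptions, (10) gives $\sum_{j<k}b_j=O(k)$. Also,

$$(\log(1/w_j))_+\le b_j-\log w_j .$$

Together with (11), these bounds yield $\sum_{j<k}\log(1/\pi_j)\le C_2k$ for some $C_2$. By the inequality of the arithmetic and geometric means, $\sum_{j<k}\pi_j\ge ke^{-C_2}$. Hence $\Gamma_k\le\Gamma_0\exp(-ke^{-C_2})$. □

**Corollary 3.1.** Let (1) belong to $\mathcal P(\kappa)$, let $r\ge\|u^*\|_\infty$, and let $\varphi_k=\varphi$ satisfy (2). Then the algorithm stops at or converges to $x^*$. The convergence is R-linear if (2) is strict and all $\epsilon_k$ vanish.

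**Proof.** The largest eigenvalue is a convex function of a symmetric matrix, and the smallest is concave. Hence $\hat G$ has condition number at most $\kappa$. The Kantorovich inequality, applied to the vector $\hat G^{1/2}s$, gives $\chi_k\ge4\kappa/(1+\kappa)^2$. □

## 4. Jamming

Throughout this section,

$$4\kappa/(1+\kappa)^2<\varphi\le1,\qquad \varphi_k=\varphi .$$

The stepsize rule is either (A), or (H) with $\delta\ge1$ and $\epsilon_k=0$. We work in $R^3$, with coordinate vectors $e_1,e_2,e_3$.

The iterates will zigzag between two rays that meet at the origin, while $H_k$ has one very large eigenvalue. At distance $t$ from the origin, a long step, of order $t$, crosses from one ray to the other and hardly changes that eigenvalue. Because the constraints are curved, a short step of order $t^2$ follows. The short step turns the dominant eigenvector and increases the eigenvalue, which forces the next crossing.

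We first study the map that describes these two steps in the limit. For $\bar\beta,\omega\in(0,1)$, put

$$G=\begin{pmatrix}1&-\omega&0\\-\omega&1&0\\0&0&1\end{pmatrix},\qquad D=e_2e_2^T-(e_1+\bar\beta e_2)(e_1+\bar\beta e_2)^T .$$

Let $\Lambda(\beta)=\beta$ under rule (H) and $\Lambda(\beta)=\bar\beta$ under rule (A). Define the following affine function of $\beta$:

$$G_\eta(\beta)=\Lambda(\beta)G+\eta(\beta-\bar\beta)D .$$

Set $\eta_0=0$ if $\varphi<1$ and $\eta_0=1$ if $\varphi=1$. For small $\tau$ and for $z=(\beta,c,\gamma_3)$ near $(\bar\beta,2\bar\beta,0)$, define

$$\hat\beta=\frac{\beta}{1+\tau\beta},\qquad \rho=\frac{1-\tau\beta}{1+\tau\beta},\qquad W=1-(\beta-\bar\beta)^2,\qquad \ell=\frac cW-\hat\beta,$$

$$d=(\ell,\,1+\tau\ell,\,0)^T,\qquad J=1-(d_1+\beta d_2)\frac{e_1^TG_{\eta_0}(\hat\beta)d}{d^TG_{\eta_0}(\hat\beta)d},$$

$$\Phi_\tau(z)=\Big(\frac{\ell}{1+\tau\ell},\ \frac{c}{\varphi J^2\rho^2},\ \frac{\gamma_3}{J}\Big). \tag{12}$$

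**Lemma 4.1.** One can choose $\bar\beta$ and $\omega<(\kappa-1)/(\kappa+1)$ so that, for all small $\tau>0$, the map $\Phi_\tau$ has a fixed point $z_\tau$ at which $J>1$ and the Jacobian has spectral radius less than one. Moreover, $z_\tau\to(\bar\beta,2\bar\beta,0)$ as $\tau\to0$.

**Proof.** The first two components of (12) define a planar map. Take $\tau=0$ and regard $J$ as a function of $(\beta,\ell)$. The point $(\beta,c)=(\bar\beta,2\bar\beta)$ is fixed if $J(\bar\beta,\bar\beta)=\varphi^{-1/2}$. At this point, put

$$A=4\bar\beta\,\partial_\beta\log J,\qquad B=4\bar\beta\,\partial_\ell\log J .$$

Since $W=1$ and $dW/d\beta=0$ there, the Jacobian of the planar map is

$$\begin{pmatrix}-1&1\\B-A&1-B\end{pmatrix}.$$

Its characteristic polynomial is $X^2+BX+A-1$. Both roots lie in the open unit disc if

$$|B|<A<2. \tag{13}$$

Suppose first that $\varphi<1$, and write $a=\sqrt\varphi$. Then

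$$J=\frac{1-\omega\ell+\omega\beta-\beta\ell}{1-2\omega\ell+\ell^2}.$$

Choose

$$\omega=\frac{(1-a)+(1+a)\bar\beta^2}{2\bar\beta}.$$

This gives

$$1-2\omega\bar\beta+\bar\beta^2=a(1-\bar\beta^2),\qquad \omega-\bar\beta=\frac{(1-a)(1-\bar\beta^2)}{2\bar\beta}.$$

Hence $J(\bar\beta,\bar\beta)=1/a$, and differentiation yields

$$A=2(1-a),\qquad A+B=\frac{4(1-a)}a-\frac{8\bar\beta^2}{1-\bar\beta^2}.$$

As $\bar\beta^2$ increases to $(1-a)/(1+a)$, the sum $A+B$ decreases to zero and $\omega$ tends to $\sqrt{1-\varphi}$. Our assumption on $\varphi$ says precisely that

$$\sqrt{1-\varphi}<(\kappa-1)/(\kappa+1).$$

Thus, for $\bar\beta^2$ slightly below $(1-a)/(1+a)$, both (13) and the bound on $\omega$ hold.

Suppose next that $\varphi=1$. Choose

$$0<\bar\beta=\omega<\min\{1/3,(\kappa-1)/(\kappa+1)\}.$$

For either choice of $\Lambda$, we have, up to second-order terms,

$$J=1-\frac{2\omega}{1-\omega^2}\big[(\ell-\omega)-2(\beta-\omega)\big].$$

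Thus, $A=-2B=16\omega^2/(1-\omega^2)$, and (13) holds.

In both cases, the implicit function theorem continues the fixed point of the planar map to small $\tau>0$, and its eigenvalues stay in the open unit disc. At that point, $J=1/(\sqrt\varphi\,\rho)>1$. Taking $\gamma_3=0$ gives a fixed point of $\Phi_\tau$, whose third eigenvalue is $1/J$. □

We now fix the constants, in the following order.

1. Take $\bar\beta$ and $\omega$ from Lemma 4.1. The condition number of $G$ is $(1+\omega)/(1-\omega)<\kappa$.

2. Take $0<\beta_1<\bar\beta<\beta_2$ so close together that $G_\eta(\beta)$ is positive definite, with condition number below $\kappa$, for all $\beta\in[\beta_1,\beta_2]$ and $\eta\in[0,1]$. Let all these matrices have their eigenvalues in $(m_-,m_+)$, where $m_->0$. Fix $\iota\in(0,\frac14]$ such that
$$\sqrt{m_-}-2\iota\sqrt{m_+}>\sqrt\iota. \tag{14}$$

3. Take $\tau>0$ small, with $\tau\beta_2\le\frac12$. Using a norm in which the Jacobian at $z_\tau$ is a contraction, take a small closed ball $\mathcal B$ about $z_\tau$ such that $\Phi_\tau(\mathcal B)\subset\operatorname{int}\mathcal B$ and, on $\mathcal B$,
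$$\beta_1<\hat\beta<\beta_2,\qquad c,W,\ell>0,\qquad J>1,\qquad 0<\rho<1. \tag{15}$$

The problem has one further small parameter $h\in(0,1)$. Put $\eta=h$ if $\varphi<1$ and $\eta=1$ if $\varphi=1$. In both cases,

$$|\eta-\eta_0|\le h,\qquad (1-\varphi)\eta\le h\le\eta .$$

Let $R=\operatorname{diag}(1,-1,1)$ and $a_j=(1-\tau\beta_j,\ \beta_j,\ -h^{-2})^T$. Define

$$\begin{aligned} f(x)&=h^{-2}x_3+\tfrac12h\|x\|^2,\\ g_j(x)&=a_j^Tx+\tfrac12x^TG_\eta(\beta_j)x,\qquad g_{j+2}(x)=g_j(Rx),\qquad j=1,2.\end{aligned} \tag{16}$$

The two rays are spanned by $v_\pm=(1,\pm\tau,h^2)^T$. We have

$$a_j^Tv_+=0,\qquad a_j^Tv_-=-2\tau\beta_j,\qquad \nabla f(0)^Tv_\pm=1,\qquad Rv_+=v_- . \tag{17}$$

Every positive definite $H$ can be written as

$$H=\gamma\gamma^T/\nu+E,\qquad \nu=1/H_{11},\qquad\gamma=\nu He_1 .$$

Here, $\gamma_1=1$, and $E$ is the positive semidefinite matrix given by

$$\xi^TE\xi=\min_{a\in R}\,(\xi+ae_1)^TH(\xi+ae_1). \tag{18}$$

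We measure $E$ by

$$N(E)=\max_{\xi\ne0}\frac{\xi^TE\xi}{\|\xi\|_h^2},\qquad \|\xi\|_h=|\xi_3|+\sqrt h\,\|\xi\| ,$$

so that $\|E\|\le4N(E)$.

Put $K=2\eta\tau^2\bar\beta/\Lambda(\beta_2)$. For $t_0>0$, let $\mathcal U$ be the set of pairs $(x,H)$, with $H$ symmetric positive definite, that satisfy the following conditions with $t=x_1$:

(a) $0<t<t_0$ and $\|x-tv_-\|<t^{3/2}$;

(b) the point $z=(\beta,c,\gamma_3)$, where $\beta=\gamma_2$ and $c=\nu/(Kt^2)$, lies in $\operatorname{int}\mathcal B$;

(c) $N(E)<t^{-1/2}$;

(d) $\xi^TH\xi>\iota$ whenever $\|\xi-(-\gamma_2,1,0)^T\|\le\iota$.

This set is open. It is nonempty, since it contains the pair with $x=tv_-$, $z=z_\tau$, and $E=\operatorname{diag}(0,1,1)$ when $t$ is small.

All estimates below are uniform over $\mathcal U$. The constants in $O(\cdot)$ are independent of $h$ and $r$, while those in $O_h(\cdot)$ may depend on both. The symbol $o(\cdot)$ refers to $t_0\to0$ with $h$ and $r$ fixed. We take $h$ small and choose $t_0$ last, so an $o(1)$ term can always be absorbed into $O(h)$.

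**Lemma 4.2.** Let $0<t<t_0$ and $(\beta,c,\gamma_3)\in\mathcal B$. Suppose that $(x,H)$ satisfies

$$x=O_h(t),\qquad \gamma=(1,\beta,\gamma_3)^T+o(1),\qquad \nu=O(t^2),\qquad N(E)=O(t^{-1/2}).$$

Let $p$ minimize $\nabla f(x)^Tp+\frac12p^THp$ subject to

$$g_j(x)+\nabla g_j(x)^Tp=0,\qquad j=1,2. \tag{19}$$

Let $u_1,u_2$ be the multipliers, and put $u_3=u_4=0$ and $\psi=-\gamma^Tp/\nu$. Then

$$p=O_h(|g_1(x)|+|g_2(x)|+\nu),\qquad Ep=o(1),\qquad \psi=\frac1{1+\tau\beta}+O(h),$$

$$0<u_1,u_2<2,\qquad \nabla^2L(x,u)=G_{\eta_0}(\hat\beta)+O(h).$$

**Proof.** The stationarity condition reads

$$\nabla f(x)+u_1\nabla g_1(x)+u_2\nabla g_2(x)+Ep=\psi\gamma. \tag{20}$$

The vectors $a_1,a_2$ are independent and orthogonal to $v_+$, whereas $\gamma^Tv_+$ is bounded away from zero. Thus, the matrix with columns $\nabla g_1(x),\nabla g_2(x),\gamma$ has an inverse of norm $O_h(1)$. From (19), (20), and the definition of $\psi$,

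$$p=O_h(|g_1(x)|+|g_2(x)|+\nu|\psi|),\qquad (u_1,u_2,\psi)=O_h(1+\|E\|\,\|p\|).$$

Since $g_j(x)=O_h(t)$ and $\|E\|=O(t^{-1/2})$, it follows that $(u_1,u_2,\psi)=O_h(1)$. This gives the estimates of $p$ and $Ep$.

Now multiply (20) by $v_+^T$, and also take its third and second components. We obtain

$$\psi\,\gamma^Tv_+=1+o(1),\qquad u_1+u_2=1-h^2\psi\gamma_3+o(1),\qquad u_1\beta_1+u_2\beta_2=\psi\beta+o(1).$$

These give the estimate of $\psi$, together with

$$u_1+u_2=1+O(h),\qquad u_1\beta_1+u_2\beta_2=\hat\beta+O(h).$$

By (15), $\hat\beta$ lies in a compact subset of $(\beta_1,\beta_2)$, so $0<u_j<2$. The last assertion follows because $G_\eta(\cdot)$ is affine. □

**Lemma 4.3.** In the situation of Lemma 4.2, let $s\ne0$ be a multiple of $p$, let $y=\nabla^2L(x,u)s$, and let $H_+$ be the update (5). Put $\zeta=P^T\gamma$ and $q=p^THp$. Then

$$\nu H_+=\varphi\,\zeta\zeta^T+(1-\varphi)(1-\nu\psi^2/q)\,\gamma\gamma^T+o(1). \tag{21}$$

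If, moreover, $\zeta_1\ge\frac12$, $p_2\neq0$, and $p_3/p_2=O(h)$, then

$$N(E_+)\le(1+O(\sqrt h))N(E)+O(1/h). \tag{22}$$

**Proof.** By Lemma 4.2, $P$ and $yy^T/y^Ts$ are $O(1)$. We also have

$$\nu E=o(1),\qquad Hp=-\psi\gamma+o(1),\qquad q=\nu\psi^2+p^TEp\ge\nu\psi^2 .$$

Substitution in (5) gives (21).

The quadratic form of $H-Hss^TH/s^THs$ at $\xi$ is the minimum of the form of $H$ on the line through $\xi$ parallel to $s$. That line contains $P\xi$. Hence

$$H_+\preceq P^THP+yy^T/y^Ts .$$

Given $\xi$, put $\xi'=\xi-(\zeta^T\xi/\zeta_1)e_1$ and $T\xi=P\xi'$. Then $\gamma^TT\xi=\zeta^T\xi'=0$. By (18),

$$\xi^TE_+\xi\le\xi'^TH_+\xi'\le(T\xi)^TE(T\xi)+O(\|\xi\|^2). \tag{23}$$

The linear map $T$ annihilates $e_1$ and $p$, so

$$T\xi=(\xi_3-\xi_2p_3/p_2)\,Te_3 .$$

The vector $Te_3-e_3$ is a combination of $e_1$ and $p/\|p\|$ with coefficients $O(1)$. Hence $\|Te_3\|_h=1+O(\sqrt h)$, and therefore

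$$\|T\xi\|_h\le(1+O(\sqrt h))\|\xi\|_h .$$

Since $\|\xi\|^2\le\|\xi\|_h^2/h$, (22) follows from (23). □

The next lemma shows that $\mathcal U$ traps the iterates, up to the reflection $R$.

**Lemma 4.4.** There are $h>0$, $r_0\ge2$, and $\bar\rho<1$ with the following property. For each $r\ge r_0$ and all sufficiently small $t_0$, two iterations on (16) take any $(x,H)\in\mathcal U$ to a pair $(x'',H'')$ such that

$$(Rx'',RH''R)\in\mathcal U,\qquad x_1''\le\bar\rho\,x_1 .$$

In both iterations, the direction is $O_h(t)$ and solves $Q$, the multiplier is unique and satisfies $\|u\|_\infty<2$, and the stepsize is $1-O_h(t)$.

**Proof.** We follow the two iterations and then verify (a)–(d).

*The first direction.* Apply Lemma 4.2 at $(x,H)$. By (19), $a_j^T(x+p)=O_h(t^2)$ for $j=1,2$. Thus, with $t'=x_1+p_1$,

$$x+p=t'v_++O_h(t^2). \tag{24}$$

Since $\gamma^Tp=O(t^2)$, condition (a) gives $t'\gamma^Tv_+=t\gamma^Tv_-+o(t)$. Therefore,

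$$t'=(\rho+O(h))t,\qquad p=t'v_+-tv_-+o(t)=\frac{2\tau t}{1+\tau\beta}\big[(-\beta,1,0)^T+O(h)\big]. \tag{25}$$

By (17), the linearization of $g_{j+2}$ at $x$ takes the value $-2\tau\beta_jt'+o(t)<0$ at $x+p$. Hence $(p,u)$ is a Kuhn–Tucker pair of $Q(x,H)$. Since $r\ge2$, it satisfies (3). The multiplier is unique because $\nabla g_1(x)$ and $\nabla g_2(x)$ are independent.

*The first stepsize.* Put $V_j=\frac12p^TG_\eta(\beta_j)p$. For $j=1,2$, we have

$$g_j(x+\lambda p)=(1-\lambda)g_j(x)+\lambda^2V_j,\qquad g_j(x)=-2\tau\beta_jt+o(t). \tag{26}$$

From (17) and (25),

$$\nabla f(x)^Tp=t'-t+o(t),\qquad p^TDp=\frac{4\tau^2t^2}{(1+\tau\beta)^2}(W+O(h)). \tag{27}$$

Let $x'$ be the next iterate, and put

$$\sigma=\frac{g_2(x')-g_1(x')}{\beta_2-\beta_1}.$$

Under rule (A), we use

$$\theta_r(x+p)=\theta_r(x)-\Delta+O_h(t^2),\qquad \Delta\ge t-t'+o(t).$$

These show that the unit step is accepted. Then $g_j(x')=V_j$ and $\sigma=\frac12\eta\,p^TDp$.

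Under rule (H), each function of $\lambda$ in (26) has one positive zero, which lies in $(0,1)$. It satisfies $(1-\lambda)/\lambda^2=V_j/|g_j(x)|$, and so equals $1-O(t)$. Moreover,

$$\frac{V_2}{\beta_2}-\frac{V_1}{\beta_1}=\frac{\eta\bar\beta(\beta_2-\beta_1)}{2\beta_1\beta_2}\,p^TDp$$

is positive and of exact order $\eta t^2$. Hence $g_2$ vanishes first, and the other three constraints are negative at that point.

The one-sided derivatives of $\theta_r$ along $p$ at that point are

$$t'-t+o(t)\qquad\text{and}\qquad t'-t+2r\tau\beta_2t+o(t).$$

The first is negative. The second is positive if $r_0$ is large, independently of $h$. By strict convexity, this point is the unique minimizer on the line, so it is $x'$. Consequently,

$$g_2(x')=0,\qquad g_1(x')=V_1-(\beta_1/\beta_2)V_2+o(t^2),$$

which gives $\sigma=(\eta\bar\beta/2\beta_2)\,p^TDp+o(t^2)$.

Under either rule, (27) and the definition of $K$ now give

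$$x'=t'v_++O_h(t^2),\qquad g_1(x'),\,g_2(x')=O(t^2),\qquad \sigma=\frac{Kt^2}{(1+\tau\beta)^2}(W+O(h)). \tag{28}$$

In particular, $\sigma$, $\nu$, and $\eta t^2$ are comparable, with constants independent of $h$.

*The first update.* Since $\gamma^Tp/\|p\|=o(1)$, we have $\zeta=\gamma+o(1)$. Condition (d) and (25) give $q\ge\iota p_2^2$. Hence

$$(1-\varphi)\nu\psi^2/q=O((1-\varphi)\eta)=O(h).$$

By Lemma 4.3, the new matrix $H'$ satisfies

$$\gamma'=\gamma+o(1),\qquad \nu'=(1+O(h))\nu,\qquad N(E')\le(1+O(\sqrt h))t^{-1/2}+O(1/h). \tag{29}$$

*The second direction.* By (28) and (29), Lemma 4.2 applies at $(x',H')$ with the same $t$ and $z$. It gives $p'=O_h(t^2)$, with associated quantities $u'$ and $\psi'$. The linearizations of $g_3$ and $g_4$ remain negative, of order $t$. As before, $p'$ is the direction of the algorithm, it solves $Q(x',H')$, and $u'$ is its unique multiplier.

The difference of the two equations (19) and the definition of $\psi'$ give

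$$p_2'-\tau p_1'=-\sigma+o(t^2),\qquad p_1'+\beta p_2'+\gamma_3p_3'=-\nu'\psi'+o(t^2).$$

Since $h^2t^2=O(h\sigma)$, equation (19) for $j=2$ gives

$$p_3'=O(h)(\sigma+|p_1'|+|p_2'|).$$

We solve these relations, using $\nu'/\sigma=c(1+\tau\beta)^2/W+O(h)$, and find

$$p'=-\sigma\,(d+O(h)). \tag{30}$$

Also, $p'^TE'p'=O_h(t^{7/2})$, so

$$q'=p'^TH'p'=\nu'\psi'^2(1+o(1)). \tag{31}$$

*The second stepsize.* Under rule (A), the predicted decrease is at least $q'$ by (4), and the linearization error is $O_h(t^4)$. Thus, the unit step is accepted.

Under rule (H), we have $g_2(x')=0$ and $g_1(x')=-(\beta_2-\beta_1)\sigma$. For $0<\lambda\le1$, the function $g_2(x'+\lambda p')$ is positive and has derivative $O_h(t^4)$. The function $g_1(x'+\lambda p')$ vanishes at some $\lambda=1-O_h(t^2)$ in $(0,1)$. The Kuhn–Tucker conditions give

$$\nabla f(x')^Tp'=-q'+u_1'g_1(x').$$

Hence the one-sided derivatives of $\theta_r$ at the zero of $g_1$ are

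$$-q'-u_1'(\beta_2-\beta_1)\sigma+O_h(t^4),\qquad -q'+(r-u_1')(\beta_2-\beta_1)\sigma+O_h(t^4).$$

The first is negative. Since $q'=O(\sigma)$, the second is positive if $r_0$ is large, independently of $h$. This zero is therefore the stepsize.

Under either rule, with $t''=x_1''$,

$$x''=t''v_++O_h(t^2),\qquad t''=(\rho+O(h))t. \tag{32}$$

*The second update.* By (30) and Lemma 4.2, the vector $\zeta$ of Lemma 4.3 is now

$$\zeta'=\gamma-(\gamma^Td)\frac{G_{\eta_0}(\hat\beta)d}{d^TG_{\eta_0}(\hat\beta)d}+O(h).$$

The leading term has first component $J$ and third component $\gamma_3$, and it is orthogonal to $d$. By (21) and (31), $\nu'H''=\varphi\,\zeta'\zeta'^T+o(1)$. Therefore,

$$\gamma''=\Big(1,\ -\frac{\ell}{1+\tau\ell},\ \frac{\gamma_3}J\Big)^T+O(h),\qquad \nu''=\frac{\nu}{\varphi J^2}(1+O(h)). \tag{33}$$

By (22) and (29),

$$N(E'')\le(1+O(\sqrt h))t^{-1/2}+O(1/h). \tag{34}$$

*Return to $\mathcal U$.* Fix $\bar\rho$ strictly between $\max_{\mathcal B}\rho$ and $1$. The reflection exchanges $v_+$ and $v_-$, changes the sign of $\gamma_2$, and preserves $\nu$, $N(E)$, and condition (d).

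For small $h$ and $t_0$, (32) gives $t''\le\bar\rho t$ and condition (a).

By (32) and (33), the new point $z$ is $\Phi_\tau(z)+O(h)$. Since $\Phi_\tau(\mathcal B)$ is a compact subset of $\operatorname{int}\mathcal B$, condition (b) holds for small $h$.

Take $h$ so small that the factor $1+O(\sqrt h)$ in (34) is less than $\bar\rho^{-1/4}$. Then, for small $t_0$,

$$N(E'')<(\bar\rho t)^{-1/2}\le(t'')^{-1/2},$$

which is condition (c).

Finally, let $\hat s=p'/p_2'$ and $\hat G=\nabla^2L(x',u')$. For small $h$, the eigenvalues of $\hat G$ lie in $(m_-,m_+)$. By (30) and (33),

$$\hat s=(-\gamma_2'',1,0)^T+O(h),\qquad\|\hat s\|\ge1 .$$

Every $\xi$ in the ball of condition (d) for $H''$ thus satisfies $\|\xi-\hat s\|\le2\iota$. Since $H''$ dominates the last term in (5),

$$(\xi^TH''\xi)^{1/2}\ge\frac{|\xi^T\hat G\hat s|}{(\hat s^T\hat G\hat s)^{1/2}}\ge\sqrt{m_-}-2\iota\sqrt{m_+}.$$

Condition (d) follows from (14). None of the restrictions placed on $h$ depends on $r$. □

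**Theorem 4.1.** Let $\kappa>1$ and $4\kappa/(1+\kappa)^2<\varphi\le1$, and let $\varphi_k=\varphi$. Use either rule (A), or rule (H) with $1\le\delta\le\infty$ and $\epsilon_k=0$. Then there are a problem (1), with $n=3$ and $m=4$, and a number $r_0$ such that:

(i) $f$ and all $g_i$ are quadratic, with positive definite Hessians of condition number less than $\kappa$;

(ii) the feasible set is compact and contains a point where $g<0$;

(iii) the origin is feasible but is not a Kuhn–Tucker point;

(iv) for every $r\ge r_0$, there is a nonempty open set of pairs $(x^0,H_0)$ from which $x^k\to0$ and $\lambda_k\to1$. Along these runs, $(p^k,u^k)$ is the Kuhn–Tucker pair of $Q(x^k,H_k)$, and $\|u^k\|_\infty<2$.

**Proof.** Take problem (16), with $h$ from Lemma 4.4. Assertion (i) and the compactness of the feasible set follow from the choice of $\beta_1$ and $\beta_2$.

All four constraints vanish at the origin. Along $(-1,0,-h^2/4)^T$, the derivative of $f$ at the origin is $-\frac14$. That of each constraint is at most $-1+\tau\beta_2+\frac14<0$. This proves (ii) and (iii).

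The reflection $R$ preserves $f$ and permutes the constraints. Hence the iteration commutes with $(x,H)\mapsto(Rx,RHR)$. For $(x^0,H_0)\in\mathcal U$, Lemma 4.4 and induction give

$$(R^jx^{2j},R^jH_{2j}R^j)\in\mathcal U,\qquad 0<x_1^{2j}\le\bar\rho^{\,j}x_1^0 .$$

Condition (a) and the last sentence of Lemma 4.4 now give (iv). □

An exact search is admissible in rule (H) for every sequence $\{\epsilon_k\}$. Also, by (i) and (ii), the problem of Theorem 4.1 belongs to $\mathcal P(\kappa)$.

Call the algorithm *globally convergent on a class* if, for each problem in the class and all sufficiently large $r$, every run stops at or converges to the solution. Sections 3 and 4 together give the following characterization.

**Corollary 4.1.** Let $\varphi_k=\varphi\in[0,1]$, and use rule (A), or rule (H) with $\delta\ge1$.

(i) The algorithm is globally convergent on $\mathcal P(\kappa)$ if and only if $\varphi\le4\kappa/(1+\kappa)^2$.

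(ii) It is globally convergent on the class of all strongly convex programs if and only if the update is BFGS.

(iii) With the DFP update, it is globally convergent on $\mathcal P(\kappa)$ if and only if $\kappa=1$.

## 5. Conclusions

We close with four observations.

(i) The example satisfies all hypotheses of Theorem 3.3 and Corollary 3.1 of Ref. 1 other than the bounds on $H_k$, and its multipliers are bounded. Thus, those bounds cannot be deleted for the DFP update. The theorems of Refs. 3 and 6 likewise have no direct extension to Han's method.

The reason lies in the ratio $s^TH_ks/y^Ts$. Without constraints, a Wolfe or exact search bounds it by a multiple of the stepsize. A search that stops at a kink of $\theta_r$ gives no such bound. In our short steps, the ratio is of order $t^{-2}$, although the stepsize tends to one.

(ii) The condition $\varphi_k\le\chi_k$ of Theorem 3.1 involves only the current pair $(s,y)$. It can be enforced without knowing $\kappa$, and it then gives convergence on every strongly convex program. It cannot be relaxed to $\varphi_k\le C\chi_k$ for any $C>1$. Indeed, the runs of Theorem 4.1 satisfy the relaxed condition when $\varphi$ is close to the threshold.

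(iii) The starting matrices in $\mathcal U$ are ill conditioned. The algorithm is invariant under linear changes of variables, so any one failing run can be transformed into a run with $H_0=I$. The bound $\kappa$ then refers to a different inner product.

(iv) Some questions remain. Four constraints meet at the limit point in $R^3$, and we do not claim that the failure persists under arbitrary perturbations of the problem data. We treat the undamped update (5), not Powell's modification (Ref. 14). Finally, the convergence theorem applies to the unpenalized subproblem $Q$ only under the multiplier assumption of Remark 2.1.
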